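# The Minimax Cost of Privacy and Data Heterogeneity in Differentially Private Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Clients in differentially private federated learning (DP-FL) differ both in their privacy budgets and in their data. Privacy-aware client selection discounts strict clients, trading noise for selection bias. We determine how much of the resulting error is unavoidable. For arbitrary dataset sizes, arbitrary budgets $\epsilon_k\le1$, every dimension and every level $s\in[0,1]$ of data similarity, we give the minimax excess risk of convex and strongly convex learning up to a polylogarithmic factor. The minimum is over all interactive protocols without a trusted server. The selection trade-off is the right answer at $s=0$. At every fixed $s>0$, however, non-IID data costs only a dimension-free term beyond the IID rate. Our protocol attains this by using strict clients to steer weights on the individual records of lenient clients. With $n$ records in total, client selection can have constant excess risk while the optimum is $\tilde\Theta(n^{-1/4})$.

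## I. Introduction

In DP-FL, each client adds noise calibrated to its own privacy budget, so a server that weights clients by data volume inherits the noise of the strictest ones. Xu, Zhang and Huang [1] proposed selecting those clients less often. They bound the training error by a selection gap plus a noise term that grows with the model dimension, and they choose selection probabilities to minimize this bound.

Discounting strict clients is harmless when all clients have the same distribution. The hard case is when budgets and data are related, as when a specialist clinic has both stricter rules and different patients. Even then, the distributions usually overlap. A standard benchmark [2], also used in [1], draws a fraction $s$ of each client's data from the global distribution. This raises two questions:

- **What is the smallest error achievable under given privacy budgets and a given data similarity?**
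- **Does client selection achieve it?**

Our contributions are as follows.

- **The minimax rate.** We give one formula that is optimal, up to logarithms, for every profile of sizes and budgets and every $s\in[0,1]$ (Theorems 1 and 2). It covers large silos, single-record clients and any mixture of the two.
- **The limit of client selection.** In high dimension, no policy that selects and combines noisy client gradients escapes the bias–noise trade-off of [1], even adaptively (Theorem 3). This can be polynomially worse than the optimum.
- **An optimal protocol.** We solve the selection problem at logarithmically many noise weights and telescope the solutions. Clients learn the differences between consecutive solutions by reweighting their own records. No public data or secure aggregation is used.

Section II reviews related work and Section III gives the model. Section IV states the rates, Section V presents the protocol, and Section VI works through an example. Section VII concludes. The main proofs are in the Appendix.

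## II. Related Work

Table I compares the closest results.

**Table I. Comparison of related works.**

| Ref. | Sizes and budgets | Client distributions | Matching lower bound |
|---|---|---|---|
| [1] | Unequal | Arbitrary | No |
| [3], [4] | Equal | Arbitrary | Yes |
| [5], [6] | Unequal sizes or budgets | IID | Yes |
| This paper | Unequal | Every similarity $s$ | Yes |

### A. Differentially Private Federated Learning

Lowy and Razaviyayn [3] found the optimal convex rate for IID clients with equal sizes and budgets. Gao et al. [4] showed that non-IID data then costs nothing extra. Cai, Chakraborty and Vuursteen [5] and Auddy, Peng and Paul [6] treat estimation with unequal clients that share one distribution. Our lower bounds use the van Trees method of [5], [6] with new hard instances.

### B. Client Selection and Distribution Shift

Chaudhuri and Courtade [7] study a trade-off like that of [1] for mean and frequency estimation with a trusted curator. Li et al. [8] study private federated transfer between sites with nearby parameters. Setlur, Thaker and Ullman [9] show that mean-shifted Gaussian public data does not complement private data. Block et al. [10] exploit public data with a bounded density ratio. In our setting every record is private.

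### C. Private Reweighting

Our protocol builds on three earlier ideas.

- Private multiplicative weights is due to Hardt and Rothblum [11]. Ghazi et al. [12] showed that its vector form tolerates Gaussian noise at a dimension-free cost.
- Capping record weights to control sensitivity is standard in private boosting [13].
- Gribelyuk et al. [14] answer adaptive scalar queries on one IID sample using blocks with geometrically spaced privacy levels. They obtain "reference weights" from the posterior law of each record. Our Lemma 3 extends that argument to vector queries and non-identical distributions.

The new step is a hierarchy of selection vectors that removes selection bias and overfitting together, at a cost that matches the lower bound for every profile.

## III. System Model

### A. Threat Model

A protocol is a finite sequence of messages. The server posts messages computed from earlier messages and its own randomness. A client posts messages computed from earlier messages, its own data and its own independent randomness. The order of speakers may be adaptive, and the last message is the output $\hat w$. The adversary sees the whole transcript.

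### B. Preliminaries

**1) Differential privacy.**

**Definition 1.** A random output $\Pi$ is $(\epsilon,\delta)$-DP in a record if, whenever two inputs differ only in that record, $\Pr[\Pi\in E]\le e^{\epsilon}\Pr[\Pi'\in E]+\delta$ for all events $E$. A protocol is *private* if, for every $k$, its transcript is $(\epsilon_k,\delta_k)$-DP in each record of client $k$.

**Lemma 1 (Gaussian composition [15]).** Suppose vectors $\mathcal N(m_t,\sigma_t^2I)$ are released adaptively, with fixed $\sigma_t$. Suppose that, for every history, replacing a given record moves $m_t$ by at most $d_t$. If $\Lambda\ge1$ and $\varepsilon^2:=4\Lambda\sum_t d_t^2/\sigma_t^2\le1$, then the release is $(\varepsilon,e^{-\Lambda})$-DP in that record.

**2) Federated learning.** Client $k\in\{1,\dots,N\}$ holds $n_k\ge1$ records drawn from a distribution $P_k$ on a standard Borel space $\mathcal X$. All records are independent. Let $n=\sum_kn_k$, and let $u_k=n_k/n$ be the unbiased selection probabilities.

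For $v\in\mathbb R^N$, write $P_v=\sum_kv_kP_k$. The global distribution is $P=P_u$. The goal is to minimize
$$F(w)=\int f(w,x)\,dP(x)$$
over a compact convex set $\mathcal W\subset\mathbb R^D$. The excess risk is $\mathbb EF(\hat w)-\min_{\mathcal W}F$.

## IV. Minimax Analysis of DP-FL

### A. Assumptions

**Assumption 1 (Budgets).** $0<\epsilon_k\le1$ and $0<\delta_k\le n^{-2}$ for all $k$.

**Assumption 2 (Similarity).** For a known $s\in[0,1]$, we have $P_k\ge sP$ as measures for all $k$.

Thus a fraction $s$ of each client's distribution is the global one. The case $s=0$ imposes no restriction, and $s=1$ is the IID case.

**Assumption 3 (Losses).** Each $f(\cdot,x)$ is convex and has a measurable subgradient $g(w,x)$ with $\|g(w,x)\|_2\le1$.

### B. Notations

The letters $C$ and $c_0$ denote positive universal constants. Unmarked norms are Euclidean for vectors, and $\|\nu\|=|\nu|(\mathcal X)$ for signed measures. Put
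$$V_k=\frac1{n_k^2\epsilon_k^2},\qquad \|v\|_V^2=\sum_kV_kv_k^2,\qquad \|a\|_*^2=\sum_k\frac{a_k^2}{V_k},\qquad \Lambda=\log\frac{eD}{\min_k\delta_k}.$$

All minima over $q$ range over $0\le q_k\le u_k$. Such a $q$ records how much of each client's weight is retained. Its selection gap is $\operatorname{gap}(q)=\|u-q\|_1$. Define
$$\mathcal S=\min_q\Big\{(1-s)\operatorname{gap}(q)+\sqrt D\,\|q\|_V\Big\}.$$
At $s=0$ this is the trade-off in Problem 1 of [1], up to normalization and the choice of noise weight.

The minimax rate involves two other quantities:
$$\mathcal A=\max_{m\in\{1,\dots,D\}}\ \min_q\Big\{\frac{(1-s)\operatorname{gap}(q)}{\sqrt m}+\sqrt m\,\|q\|_V\Big\},$$
$$\mathcal B=\min_q\Big\{\sqrt D\,\|q\|_V+\min\{\operatorname{gap}(q),\,W(\operatorname{gap}(q))\}\Big\}.$$
Here
$$W(U)=\Big(\sum_k\frac1{\omega_k(U)}\Big)^{-1/2},\qquad \omega_k(U)=\frac U{sn_k}+\frac{DV_k}{s^2},$$
and $W\equiv\infty$ if $s=0$.

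Informally, $W(U)$ is the cost of rebuilding a missing mass $U$ from the shared part of the data, and $\mathcal A$ is the cost of learning what to rebuild. Set
$$\boxed{\ \mathcal E=n^{-1/2}+\mathcal A+\mathcal B.\ }$$

### C. Main Results

**1) Convex objective functions.**

**Theorem 1.** Let $\mathcal W$ be the unit ball. Fix any $N$, $D$, $s$ and $(n_k,\epsilon_k,\delta_k)_k$ satisfying Assumption 1.

- There is a private protocol with excess risk at most $C\Lambda^{5/2}\mathcal E$ on every instance satisfying Assumptions 2 and 3.
- Every private protocol has excess risk at least $c_0\mathcal E$ on some such instance with a linear loss.

**2) Strongly convex objective functions.**

**Theorem 2.** Under Assumptions 1–3, suppose the losses are $\mu$-strongly convex. There is a private protocol with excess risk at most $C\Lambda^5\mathcal E^2/\mu$. On the ball of radius $1/(2\mu)$, every private protocol has excess risk at least $c_0\mathcal E^2/\mu$ on some such instance.

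Both theorems are proved in Appendix C.

**3) The limit of client selection.** In an *averaging protocol*, the server repeatedly and adaptively chooses a client $k$, a point $w$, a batch size of at least $B_k$, and a noise level $\sigma$. It receives the mean of $g(w,x)$ over a fresh uniform batch of that client's records, plus $\mathcal N(0,\sigma^2I)$. The messages of client $k$ must satisfy $\sum\sigma^{-2}\le1/V_k$. The output is any function of the transcript.

**Theorem 3.** Let $\mathcal W$ be the unit ball and suppose $D\ge8\sum_kn_k^2\epsilon_k^2/B_k$. Every averaging protocol has excess risk at least $\mathcal S/7$ on some instance satisfying Assumptions 2 and 3.

Appendix D gives the proof. It also checks that the bound applies to DP-FedAvg as calibrated in [1], for any selection probabilities, number of local steps and clipping threshold.

### D. Insights and Corollaries

Let $W_{\rm iid}=\big(\sum_k(1/n_k+DV_k)^{-1}\big)^{-1/2}$.

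**Corollary 1.**

1. If $s=0$, then $\mathcal E\asymp n^{-1/2}+\mathcal S$.
2. If $s>0$, then $\mathcal E\asymp\min\{1,W_{\rm iid}\}+\mathcal A$, with constants depending only on $s$.
3. For every $s$ and $D$, we have $\mathcal A\le\sqrt{(1-s)/n}\,\big(\sum_k\epsilon_k^{-2}\big)^{1/4}$.

*Proof.* Always $\mathcal A\le\mathcal S$, and $\mathcal B=\mathcal S$ when $s=0$. This gives the first claim.

For the second, taking $q=0$ gives $\mathcal B\le\min\{1,W_{\rm iid}/s\}$, and $n^{-1/2}\le\min\{1,W_{\rm iid}\}$. Conversely, consider any $q$ with gap $U$. If $U>1/2$, then $W(U)\ge W_{\rm iid}/\sqrt2$. If $U\le1/2$, note that $W_{\rm iid}^2$ is the minimum of $\sum_kp_k^2(1/n_k+DV_k)$ over probability vectors $p$. Taking $p=q/(1-U)$ gives $W_{\rm iid}^2\le4(1/n+D\|q\|_V^2)$.

For the third, take the better of $q=0$ and $q=u$. This gives $\mathcal A\le\sqrt{(1-s)\|u\|_V}$. ∎

**Remark 1.** The objective of [1] is therefore the fundamental limit when the distributions may be unrelated. At any fixed $s>0$, the extra error from non-IID data is bounded independently of the dimension.

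## V. Privacy-Aware Record Reweighting

### A. A Ladder of Selection Vectors

Let $\alpha=4\mathcal E$ and $L=\lfloor\log_4D\rfloor+1$, so that $\sqrt D\le2^L\le2\sqrt D$.

**Definition 2.** Nonnegative vectors $r^0,\dots,r^L,c\in\mathbb R^N$ form a *ladder* if the following hold for all $j$.

- **(L1)** $\|r^j\|_V\le2^{-j}\alpha$ and $\|c\|_V\le2^{-L}\alpha$.
- **(L2)** $\|r^j\|_1\le1$, $\ \sum_k(r_k^j)^2/n_k\le\alpha^2$, and $\|r^j\|_1\max_k(c_k/n_k)\le\alpha^2$.
- **(L3)** $P_{r^j}\le P_c$, and $\|P_{r^{j-1}}-P_{r^j}\|\le2^j\alpha$ for $j\ge1$.

The selection vector $r^0$ is noisy, while $r^L$ is quiet but biased. Consecutive rungs differ by a measure of mass at most $2^j\alpha$, which is observed at a noise level of about $2^{-j}\alpha$.

We will learn this difference by reweighting the records of $P_c$. Up to logarithms, the squared error is the product of the mass and the noise level, which is $\alpha^2$. The dimension does not enter, because a record sees the noise only through an inner product with its own gradient.

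**Proposition 1.** There are two ladders, depending only on $D$, $s$ and $(n_k,\epsilon_k)_k$, whose bottom rungs satisfy $\|P_{r^0_{\rm I}}+P_{r^0_{\rm II}}-P\|\le\alpha$ under Assumption 2.

The proof is in Appendix A.

### B. The Protocol and Its Guarantee

Set
$$M=2L+4,\quad H=17,\quad \kappa=12HM^{3/2}\sqrt\Lambda,\quad T=\lceil n\sqrt D\rceil,\quad \sigma_j=\kappa\alpha2^{-j},\quad \eta_j=\frac1{3T\sigma_j}.$$

For each ladder, client $k$ fixes blocks $S_k^0,\dots,S_k^L,S_k^*$ of record indices, for a total of $M$ blocks. A client with $n_k\ge M$ is *large* and uses disjoint blocks of size $\lfloor n_k/M\rfloor$. Any other client is *small* and uses its whole dataset as every block. In both cases each block has at least $n_k/(2M)$ records.

**Algorithm 1.** Each record $x$ in $S_k^*$ has local weights $h^{j,+}(x)$ and $h^{j,-}(x)$ for $1\le j\le L$, initially $1/n$. In round $t=1,\dots,T$, the server broadcasts $w_t$, and we write $g_t=g(w_t,\cdot)$. Steps 1–3 run separately for each ladder.

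1. Client $k$ sends the following averages, each with independent noise $\mathcal N(0,T\kappa^2V_kI)$:
$$y_k^j=\operatorname*{avg}_{x\in S_k^j}g_t(x)+\text{noise}\qquad(0\le j\le L),$$
$$z_k^j=\operatorname*{avg}_{x\in S_k^*}\big(h^{j,+}(x)-h^{j,-}(x)\big)g_t(x)+\text{noise}\qquad(1\le j\le L).$$
2. The server forms $Y_t^j=\sum_kr_k^jy_k^j$ and $Z_t^j=\sum_kc_kz_k^j$. It adds independent Gaussian noise so that their per-coordinate noise variances are exactly $T\sigma_j^2$ and $T\sigma_L^2$, respectively. Condition (L1) makes this possible. It then broadcasts the residuals $R_t^j=Y_t^{j-1}-Y_t^j-Z_t^j$.
3. Clients update
$$h^{j,\pm}(x)\leftarrow\min\Big\{H,\ h^{j,\pm}(x)\exp\Big(\pm\eta_j\langle g_t(x),R_t^j\rangle-\frac1{2T}\Big)\Big\}.$$
4. The server lets $G_t$ be the sum of $Y_t^L+\sum_{j=1}^LZ_t^j$ over both ladders, and sets $w_{t+1}=\operatorname{Proj}_{\mathcal W}(w_t-\lambda_tG_t)$.

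A bar will denote an aggregate with the current round's noise removed. Write $\bar g(w)=\int g(w,x)\,dP(x)$.

**Proposition 2.** Algorithm 1 is private on all datasets. Under Assumptions 1–3, for some $\beta=C\Lambda^{5/2}\mathcal E$ with $C\ge1$,
$$\frac1T\sum_{t=1}^T\mathbb E\|\bar G_t-\bar g(w_t)\|^2\le\beta^2,\qquad \mathbb E\|G_t-\bar G_t\|^2\le T\beta^2.$$
The noise $G_t-\bar G_t$ is centered and independent of the data and the past.

The proof is in Appendix B.

**Remark 2.** Proposition 2 does not use convexity. Suppose $\mathcal W=\mathbb R^D$, $F$ is $\ell$-smooth with $\nabla F=\bar g$, and $F(w_1)-\inf F\le\Delta$. Appendix C shows that the same protocol then gives
$$\frac1T\sum_t\mathbb E\|\nabla F(w_t)\|^2\le\beta^2+7\beta\sqrt{\ell\Delta}.$$
We do not claim that this non-convex bound is optimal.

## VI. A Worked Example

Take two clients with $n/2$ records each, budgets $\epsilon_1=1$ and $\epsilon_2=n^{-1/2}$, and $\delta_k=n^{-2}$. Let $s=1/2$ and $D=80n$. Then $V_1=4/n^2$ and $V_2=4/n$.

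For subsampling ratios of at least $0.1$, Theorem 3 applies, and
$$\mathcal S\ge\min_{0\le q_2\le1/2}\Big\{\tfrac12\big(\tfrac12-q_2\big)+\sqrt{320}\,q_2\Big\}=\tfrac14.$$

On the other hand, $W_{\rm iid}=O(n^{-1/2})$, and Corollary 1 gives $\mathcal A\le n^{-1/4}$. Taking $m=\lceil\sqrt n\rceil$ shows that $\mathcal A\ge c_0n^{-1/4}$.

| Method | Worst-case excess risk |
|---|---|
| Any averaging protocol, including privacy-aware selection | At least $1/28$ |
| Algorithm 1 | $\tilde O(n^{-1/4})$ |
| Any private protocol | $\Omega(n^{-1/4})$ |

The same computation applies with all $\epsilon_k=1$ if the strict client is replaced by $n/2$ single-record clients.

## VII. Conclusions

We determined the minimax risk of convex DP-FL under joint privacy and data heterogeneity, up to polylogarithmic factors. The selection trade-off describes the worst case over unrelated distributions. When distributions overlap, record reweighting can do polynomially better.

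Our protocol needs a lower bound on $s$ for accuracy, though not for privacy, and it uses $\lceil n\sqrt D\rceil$ rounds. We leave open the optimal communication cost, the exact logarithmic factors, and large budgets $\epsilon_k>1$.

## Appendix

### A. Proof of Proposition 1

Let $q$ attain $\mathcal B$, and put $U=\operatorname{gap}(q)$ and $W=W(U)$.

*Ladder I.* Take $r^j=c=q$. Condition (L1) follows from $\|q\|_V\le\mathcal B/\sqrt D\le2^{1-L}\mathcal B$. Condition (L2) follows from $q_k/n_k\le1/n$, and (L3) is immediate.

*Ladder II.* If $U\le W$, take all vectors to be zero. Then $\|P_q-P\|=U\le\mathcal B$, as required.

Otherwise $s>0$, $U>0$ and $W\le\mathcal B$. Let $p_k=W^2/\omega_k(U)$. Then $\sum_kp_k=1$ and $\sum_kp_k^2\omega_k(U)=W^2$. Hence
$$\|p\|_V\le\frac{sW}{\sqrt D},\qquad \sum_k\frac{p_k^2}{n_k}\le\frac{sW^2}U,\qquad \frac{p_k}{n_k}\le\frac{sW^2}U.\tag{1}$$

Let $q^j$ attain the inner minimum in $\mathcal A$ at $m=\min\{4^j,D\}$. Since $2^{j-1}\le\sqrt m\le2^j$,
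$$\|q^j\|_V\le2^{1-j}\mathcal A,\qquad (1-s)\operatorname{gap}(q^j)\le2^j\mathcal A.$$
Define $\tilde q^j=\min\{q^j,u-q\}$ coordinatewise and $U_j=U-\|\tilde q^j\|_1$. Then $0\le U_j\le\min\{U,\operatorname{gap}(q^j)\}$. Set
$$r^j=\tilde q^j+U_jp,\qquad c=2p/s.$$

For (L1), inequality (1) gives $\|r^j\|_V\le2^{1-j}(\mathcal A+W)$ and $\|c\|_V\le2^{2-L}W$.

For (L2), we have $\|r^j\|_1=U$, $\ \sum_k(r_k^j)^2/n_k\le2/n+2W^2$, and $Uc_k/n_k\le2W^2$.

For (L3), similarity gives $P_p\ge sP$, so $P_{r^j}\le P+P_p\le P_c$. The vector $r^j-(u-q)$ sums to zero and has $\ell_1$ norm at most $2U_j$. Each $P_k-sP$ is a nonnegative measure of mass $1-s$. Therefore
$$\|P_{r^j}-P_{u-q}\|\le2(1-s)U_j\le2^{j+1}\mathcal A.$$
The triangle inequality completes (L3), and the case $j=0$ gives the claim about the bottom rungs. ∎

### B. Proof of Proposition 2

Number all records $x_1,\dots,x_n$, and let $\pi_i$ be the law of $x_i$. Let $\Pi$ consist of all the aggregates $Y_t^j,Z_t^j$ of both ladders. The iterates and the weight functions $h^{j,\pm}(\cdot)$ are determined by earlier aggregates. Put $\delta=e^{-\Lambda}\le n^{-2}$ and $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$.

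Fix a ladder. Let $v_i^j=r_k^j/|S_k^j|$ for $i\in S_k^j$, and $\gamma_i=c_k/|S_k^*|$ for $i\in S_k^*$. All other coefficients are zero. Then
$$\sum_iv_i^j\pi_i=P_{r^j},\qquad \sum_i\gamma_i\pi_i=P_c,\qquad \|v^j\|_2^2\le2M\alpha^2,\qquad \|\gamma\|_1=\|c\|_1\le\alpha n.\tag{2}$$
The last bound is Cauchy–Schwarz, using (L1) and $\sum_k1/V_k\le n^2$.

#### 1) Key lemmas

**Lemma 2 (Privacy).** Algorithm 1 is private. Moreover, $\Pi$ is $(\varepsilon_i,\delta)$-DP in $x_i$, for numbers $\varepsilon_i\le1$ that satisfy, for every $j$,
$$\sum_{i\ \rm large}v_i^j\varepsilon_i\le\frac{2^j\alpha}3,\qquad \sum_{i\ \rm small}v_i^j\varepsilon_i\le\alpha.$$
The sums run over the records of large and small clients, respectively.

**Lemma 3 (Reference weights).** Let $\phi$ be a map from $\mathcal X$ to a Euclidean unit ball, determined by $\Pi$.

(a) For $v\in\mathbb R^n$, there is a random signed measure $\nu$, determined by $\Pi$ and the records in the support of $v$, such that
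$$\Big|\nu-\sum_iv_i\pi_i\Big|\le2\sum_i|v_i|\varepsilon_i\pi_i,\qquad \Big\|\sum_iv_i\phi(x_i)-\int\phi\,d\nu\Big\|_{L^2}\le\|v\|_2+2\|v\|_1\sqrt\delta.$$

(b) Let $\nu$ be a random signed measure determined by $\Pi$ and the records outside the support of $\gamma$, with $|\nu|\le6P_c$. There are random $b_i\in[-H,H]$ such that $\mathbb E\sum_i\gamma_i|b_i|\le\mathbb E\|\nu\|$ and
$$\Big\|\int\phi\,d\nu-\sum_i\gamma_ib_i\phi(x_i)\Big\|_{L^2}\le\sqrt{H\|\gamma\|_\infty\mathbb E\|\nu\|}+6\|\gamma\|_1\sqrt\delta.$$

**Lemma 4 (Tracking).** Fix $j\ge1$. Let $b_i\in[-H,H]$ be arbitrary random variables, and put $\tau=\mathbb E\sum_i\gamma_i|b_i|$. Define
$$e_t^j=\bar Y_t^{j-1}-\bar Y_t^j-\bar Z_t^j,\qquad e_t^*=\bar Y_t^{j-1}-\bar Y_t^j-\sum_i\gamma_ib_ig_t(x_i).$$
Then
$$\frac1T\sum_t\mathbb E\|e_t^j\|^2\le\frac4T\sum_t\mathbb E\|e_t^*\|^2+12\sigma_j\big(2\tau\log(Hn)+4\alpha\big).$$

#### 2) Complete proof of Proposition 2

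Privacy is part of Lemma 2. For accuracy, take $\phi(x)=T^{-1/2}(g_1(x),\dots,g_T(x))$. Fix $j\ge1$ and put $v=v^{j-1}-v^j$.

Apply Lemma 3(a) separately to the large-client and small-client parts of $v$, obtaining $\nu^{\rm large}$ and $\nu^{\rm small}$. By Lemma 2,
$$\Big\|\nu^{\rm small}-\sum_{i\ \rm small}v_i\pi_i\Big\|\le4\alpha.$$
Define $\nu=\nu^{\rm large}+\sum_{i\ \rm small}v_i\pi_i$. By (2) and $\sqrt\delta\le1/n\le\alpha$,
$$\Big\|\sum_iv_i\phi(x_i)-\int\phi\,d\nu\Big\|_{L^2}\le C\sqrt M\alpha.$$

Large clients use disjoint blocks, so $\nu$ is determined by $\Pi$ and the records outside the support of $\gamma$. By (L2), (L3) and Lemma 2,
$$|\nu|\le3(P_{r^{j-1}}+P_{r^j})\le6P_c,\qquad \|\gamma\|_\infty\|\nu\|\le12M\alpha^2,$$
$$\|\nu\|\le2^j\alpha+\tfrac23(2^{j-1}+2^j)\alpha=2^{j+1}\alpha.$$

Lemma 3(b) therefore supplies weights $b_i$ with $\tau\le2^{j+1}\alpha$ and $T^{-1}\sum_t\mathbb E\|e_t^*\|^2\le CM\alpha^2$. Since $M=O(\Lambda)$ and $\kappa=O(\Lambda^2)$, Lemma 4 gives
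$$\frac1T\sum_t\mathbb E\|e_t^j\|^2\le C(M+\kappa\Lambda)\alpha^2\le C\Lambda^3\alpha^2.\tag{3}$$

For the bottom rung, Lemmas 2 and 3(a) with $v=v^0$ give
$$\frac1T\sum_t\mathbb E\Big\|\bar Y_t^0-\int g_t\,dP_{r^0}\Big\|^2\le CM\alpha^2.\tag{4}$$

The ladder's contribution to $\bar G_t$ telescopes:
$$\bar Y_t^L+\sum_{j=1}^L\bar Z_t^j=\bar Y_t^0-\sum_{j=1}^Le_t^j.$$
Add the two ladders, and apply (3), (4), Proposition 1 and the triangle inequality. Since $L=O(\Lambda)$, this proves the first bound of the proposition. Finally,
$$\mathbb E\|G_t-\bar G_t\|^2=2(L+1)DT\sigma_L^2\le MT\kappa^2\alpha^2\le CT\Lambda^5\mathcal E^2.\qquad∎$$

#### 3) Proof of Lemma 2

Given the broadcasts, a record's weights depend only on that record. Replacing a record of client $k$ therefore moves each of its at most $2M$ messages per round by at most $4HM/n_k$. Lemma 1 applies with
$$\varepsilon^2\le4\Lambda\cdot2M\,(4HM\epsilon_k/\kappa)^2\le\epsilon_k^2.$$
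Since $\delta\le\delta_k$, the protocol is private.

The aggregates form an adaptive Gaussian release of their own. Index the at most $2M$ aggregates of a round by $a$. Let $v_i^{(a)}$ be the coefficient of record $i$ in aggregate $a$, and let $T\sigma_{(a)}^2$ be the noise variance. We take
$$\varepsilon_i^2=16H^2\Lambda\sum_a\big(v_i^{(a)}/\sigma_{(a)}\big)^2.$$
By (L1), $v_i^{(a)}/\sigma_{(a)}\le2M/\kappa$. Hence $\varepsilon_i\le1$, and Lemma 1 applies.

A record in block $S_k^j$ of a large client enters only one aggregate, so $\varepsilon_i=4H\sqrt\Lambda\,v_i^j/\sigma_j$. By (2) and $M\ge6$,
$$\sum_{i\ \rm large}v_i^j\varepsilon_i\le\frac{8HM\sqrt\Lambda}\kappa\,2^j\alpha\le\frac{2^j\alpha}3.$$

For a small client, $1/n_k\le MV_k$. So (L1) gives $\sum_{i\ \rm small}(v_i^{(a)})^2\le M\sigma_{(a)}^2/\kappa^2$ for each $a$. It follows that
$$\sum_{i\ \rm small}\varepsilon_i^2\le32H^2M^2\Lambda/\kappa^2\le1.$$
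By (L2), $\sum_{i\ \rm small}(v_i^j)^2\le\alpha^2$. Cauchy–Schwarz finishes the proof. ∎

#### 4) Proof of Lemma 3

We follow the posterior argument of [14]. Let $Y$ consist of $\Pi$ and any fixed set of records other than $x_i$. Let $Q_i$ be the conditional law of $x_i$ given $Y$.

By privacy and independence, the joint law of $(x_i,Y)$ and the product of its marginals satisfy the $(\varepsilon_i,\delta)$ inequality in both directions. Maximizing over events gives
$$\mathbb E\|(Q_i-e^{\varepsilon_i}\pi_i)_+\|\le\delta,\qquad \mathbb E\|(\pi_i-e^{\varepsilon_i}Q_i)_+\|\le\delta.\tag{5}$$
Both masses are at most $1$, so each has $L^2$ norm at most $\sqrt\delta$.

(a) Let $Y$ consist of $\Pi$ and the earlier records in the support of $v$. The vectors $\phi(x_i)-\int\phi\,dQ_i$ are martingale differences with second moment at most $1$. Their $v$-weighted sum therefore has $L^2$ norm at most $\|v\|_2$.

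Put $\tilde Q_i=(Q_i\vee e^{-\varepsilon_i}\pi_i)\wedge e^{\varepsilon_i}\pi_i$ and $\nu=\sum_iv_i\tilde Q_i$. Then $|\tilde Q_i-\pi_i|\le2\varepsilon_i\pi_i$. By (5), $\|Q_i-\tilde Q_i\|$ has $L^2$ norm at most $2\sqrt\delta$. Both claims follow.

(b) Let $Y$ consist of $\Pi$, all records outside the support of $\gamma$, and the earlier records inside it. Define
$$\theta=\frac{d\nu}{dP_c},\qquad \pi_i'=\pi_i\wedge eQ_i,\qquad b_i=\theta(x_i)\frac{d\pi_i'}{dQ_i}(x_i).$$
On a standard Borel space these densities can be chosen jointly measurable, with $|\theta|\le6$ and $|b_i|\le6e\le H$.

We have $\mathbb E[|b_i|\mid Y]\le\int|\theta|\,d\pi_i$. Summing with weights $\gamma_i$ gives $\mathbb E\sum_i\gamma_i|b_i|\le\mathbb E\|\nu\|$.

The vectors $b_i\phi(x_i)-\int\theta\phi\,d\pi_i'$ are martingale differences. Their $\gamma$-weighted sum has second moment at most
$$\sum_i\gamma_i^2\,\mathbb Eb_i^2\le H\|\gamma\|_\infty\mathbb E\|\nu\|.$$
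The remaining error is $\sum_i\gamma_i\int\theta\phi\,d(\pi_i-\pi_i')$. By (5), its $L^2$ norm is at most $6\|\gamma\|_1\sqrt\delta$. ∎

#### 5) Proof of Lemma 4

Write $\eta=\eta_j$ and $e_t=e_t^j$. Index the weights by $a=(i,\pm)$, with $\gamma_a=\gamma_i$, $g_{t,a}=\pm g_t(x_i)$ and $b_a=(\pm b_i)_+$. Then $\bar Z_t^j=\sum_a\gamma_ah_{t,a}g_{t,a}$.

We have $R_t^j=e_t+\zeta_t$, where $\zeta_t$ is a centered spherical Gaussian that is independent of the data and the past. Its per-coordinate variance is at most $6T\sigma_j^2$. Writing $\mathbb E_t$ for expectation given the data and the past,
$$\mathbb E_t\exp(\pm\eta\langle g_{t,a},\zeta_t\rangle)\le e^{1/(2T)}.\tag{6}$$

Let $y_{t,a}=\eta\langle g_{t,a},R_t^j\rangle-1/(2T)$ and $\Psi(b,h)=b\log(b/h)-b+h\ge0$. Direct computation gives
$$\Psi(b,he^y)=\Psi(b,h)-by+h(e^y-1).\tag{7}$$
Capping $h$ at $H\ge b$ cannot increase $\Psi(b,h)$. Put $X_a=\eta\sum_t\langle g_{t,a},\zeta_t\rangle$. Summing (7) over $t$ gives, on every sample path,
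$$\eta b_a\sum_t\langle g_{t,a},e_t\rangle\le\Psi(b_a,1/n)+b_a\big(\tfrac12-X_a\big)+\sum_th_{t,a}(e^{y_{t,a}}-1).\tag{8}$$

*The first two terms.* The weight $b_a$ may depend on $X_a$. However, (7) and $\Psi\ge0$ give
$$b_a\big(-X_a-\tfrac12\big)\le\Psi(b_a,1/n)+\tfrac1n\big(e^{-X_a-1/2}-1\big).$$
The last term has nonpositive mean by (6). Also $2\Psi(b_a,1/n)+b_a\le2b_a\log(Hn)+2/n$. After weighting by $\gamma_a$ and using (2), the first two terms on the right of (8) contribute at most $2\tau\log(Hn)+4\alpha$ in expectation.

*The last term.* The choice of $T$, together with (2) and $1/\alpha\le n$, gives
$$\eta(1+\|c\|_1)\le\frac4{3\kappa}\le\frac1{4H}.$$
Since $\|e_t\|\le2+H\|c\|_1$, the number $z=\eta\langle g_{t,a},e_t\rangle$ satisfies $|z|\le1$. By (6), $\mathbb E_te^{y_{t,a}}-1\le z+z^2$. Using $\sum_a\gamma_ah_{t,a}\le2H\|c\|_1$, we obtain
$$\mathbb E_t\sum_a\gamma_ah_{t,a}(e^{y_{t,a}}-1)\le\eta\langle\bar Z_t^j,e_t\rangle+\tfrac\eta2\|e_t\|^2.$$

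Now sum (8) with weights $\gamma_a$. Since $\sum_a\gamma_ab_ag_{t,a}-\bar Z_t^j=e_t-e_t^*$,
$$\eta\sum_t\mathbb E\big[\tfrac12\|e_t\|^2-\langle e_t^*,e_t\rangle\big]\le2\tau\log(Hn)+4\alpha.$$
The lemma follows from $\langle e_t^*,e_t\rangle\le\|e_t^*\|^2+\frac14\|e_t\|^2$. ∎

### C. Proof of Theorems 1 and 2

#### 1) Upper bounds

Put $d_t=\bar G_t-\bar g(w_t)$, and let $w^*$ minimize $F$. Since $T\beta^2\ge1$, Proposition 2 gives $\sum_t\mathbb E\|G_t\|^2\le5T^2\beta^2$. With $D_t=\mathbb E\|w_t-w^*\|^2$, the projected step satisfies
$$\mathbb E\langle\bar g(w_t)+d_t,\,w_t-w^*\rangle\le\frac{D_t-D_{t+1}}{2\lambda_t}+\frac{\lambda_t}2\mathbb E\|G_t\|^2.\tag{9}$$

For Theorem 1, take $w_1=0$ and $\lambda_t=1/(T\beta)$. The time average of the right side of (9) is at most $3\beta$. The terms $d_t$ contribute at most $2\beta$. By convexity, the average iterate has excess risk at most $5\beta$.

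For Theorem 2, take $\lambda_t=4/(\mu(t+1))$ and weight iterate $t$ in proportion to $t$, as in [17]. Strong convexity, Young's inequality and (9) give
$$\mathbb EF(w_t)-F(w^*)\le\frac\mu8\big[(t-1)D_t-(t+1)D_{t+1}\big]+\frac{2\,\mathbb E\|G_t\|^2}{\mu(t+1)}+\frac{\mathbb E\|d_t\|^2}\mu.$$
Multiply by $t$ and sum. The bracket telescopes, and the weighted average has excess risk at most $22\beta^2/\mu$.

For Remark 2, smoothness with a constant step $\lambda$ gives
$$\frac1T\sum_t\mathbb E\|\nabla F(w_t)\|^2\le\frac{2\Delta}{\lambda T}+\beta^2+5\ell\lambda T\beta^2.$$
Choose $\lambda T=\sqrt{\Delta/\ell}/\beta$.

#### 2) Key lemmas for the lower bounds

Consider distributions $P_{k,\xi}$ indexed by $\xi\in[-1,1]^m$, where $m\le D$. Each has a fixed finite support in the unit ball, with positive probabilities that are smooth in $\xi$. Let $\psi_k=\nabla_\xi\log P_{k,\xi}$.

From here on, $\Pi$ denotes the full transcript of the protocol under study. Let $I(\xi)$ be the trace of its Fisher information.

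**Lemma 5.** Suppose $\|\psi_k\|^2\le\Gamma$, and $\mathbb E|\langle z,\psi_k\rangle|\le\chi_k\|z\|$ for all $z$. Then every private protocol satisfies
$$I(\xi)\le4\Gamma+\sum_k\min\big\{n_k\mathbb E\|\psi_k\|^2,\ 4\chi_k^2/V_k\big\}.$$

*Proof.* Let $\Sigma_k$ be the sum of $\psi_k$ over the records of client $k$, and let $S_k=\mathbb E[\Sigma_k\mid\Pi]$. The score of $\Pi$ is $\sum_kS_k$.

Given the earlier messages, each message depends on only one party's data and randomness. The datasets are therefore independent given $\Pi$. For $k\ne l$, this gives $\mathbb E\langle S_k,S_l\rangle=\mathbb E\langle\Sigma_k,\Sigma_l\rangle=0$. Hence $I(\xi)=\sum_kI_k$, where $I_k=\mathbb E\|S_k\|^2\le n_k\mathbb E\|\psi_k\|^2$.

Fix a record $x_i$ of client $k$ and a value $x$. The function $A=\langle S_k,\psi_k(x)\rangle$ of the transcript has mean zero and satisfies $|A|\le n_k\Gamma$. Apply privacy to its positive and negative parts to get
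$$\mathbb E[A\mid x_i=x]\le\sinh(\epsilon_k)\,\mathbb E|A|+2\delta_kn_k\Gamma.$$
Average over $x\sim P_{k,\xi}$ and sum over the client's records. Since $I_k=\mathbb E\langle S_k,\Sigma_k\rangle$,
$$I_k\le2n_k\epsilon_k\chi_k\sqrt{I_k}+2n_k^2\delta_k\Gamma.$$
Thus $I_k\le4\chi_k^2/V_k+4n_k^2\delta_k\Gamma$. Finally, $\sum_kn_k^2\delta_k\le1$. ∎

**Lemma 6.** Suppose $P$ has mean $\theta=\beta_0\xi/\sqrt m$, and $I(\xi)\le m$ for all $\xi$. Then the worst-case excess risk is at least

- $\beta_0/10$ for $f=-\langle w,x\rangle$ on the unit ball;
- $\beta_0^2/(88\mu)$ for $f=\frac\mu2\|w\|^2-\frac12\langle w,x\rangle$ on the ball of radius $1/(2\mu)$.

*Proof.* Both losses satisfy Assumption 3. Give the $\xi_i$ independent priors with density $\cos^2(\pi x/2)$ on $[-1,1]$. This density has Fisher information $\pi^2$, and
$$\mathbb E|\xi_i|=\tfrac12-\tfrac2{\pi^2},\qquad \mathbb E\xi_i^2=\tfrac13-\tfrac2{\pi^2}.$$

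The van Trees inequality [16] states that any estimator has $\mathbb E(\hat\xi_i-\xi_i)^2\ge1/(\pi^2+\mathbb EI_{ii})$, where $I_{ii}$ is the Fisher information about $\xi_i$. By Jensen's inequality,
$$\mathbb E\|\hat\xi-\xi\|^2\ge\frac m{\pi^2+1}\ge\frac m{11}.$$

The quadratic loss has excess $\|2\mu\hat w-\theta\|^2/(8\mu)$, which gives the second claim. For the linear loss, the Bayes excess risk is at least
$$\frac{\beta_0}{\sqrt m}\Big(\mathbb E\|\xi\|-\big\|\mathbb E[\xi\mid\Pi]\big\|_{L^2}\Big)\ge\beta_0\Big(\frac12-\frac2{\pi^2}-\sqrt{\frac13-\frac2{\pi^2}-\frac1{\pi^2+1}}\Big)\ge\frac{\beta_0}{10}.\qquad∎$$

#### 3) Complete proof of the lower bounds

We apply Lemma 6 to three families, one for each term of $\mathcal E$. Below, $\mathbf e_i$ denotes a coordinate vector.

*The term $n^{-1/2}$.* Take $m=1$, and let every client have $P_{k,\xi}(\pm\mathbf e_1)=\frac12\big(1\pm\xi/(4\sqrt n)\big)$. Even the raw data has Fisher information at most $1/9$, and $\beta_0=1/(4\sqrt n)$.

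*The term $\mathcal A$.* For $t>0$ and $q\ge0$, we have $t\|q\|_V=\max\{\langle a,q\rangle:a\ge0,\ \|a\|_*\le t\}$. Exchanging the minimum and maximum gives
$$\min_q\{(1-s)\operatorname{gap}(q)+t\|q\|_V\}=\max\{\langle u,a\rangle:0\le a_k\le1-s,\ \|a\|_*\le t\}.\tag{10}$$
Let $m$ attain $\mathcal A$, and let $a$ attain (10) at $t=m$. Then $\langle u,a\rangle=\sqrt m\,\mathcal A$. Define
$$P_{k,\xi}(\pm\mathbf e_i)=\frac{1\pm a_k\xi_i/4}{2m},\qquad i=1,\dots,m.$$
Similarity holds because $P_k/P\ge\frac{1-(1-s)/4}{1+(1-s)/4}\ge s$.

Lemma 5 applies with $\Gamma=1/9$ and $\chi_k=a_k/(3\sqrt m)$, so $I(\xi)\le\frac49+\frac49m\le m$. The mean of $P$ is $\langle u,a\rangle\xi/(4m)$. Hence $\beta_0=\mathcal A/4$.

*The term $\mathcal B$.* Put $\tau=\mathcal B/2>0$ and
$$U_0=\min\{\operatorname{gap}(q):\sqrt D\|q\|_V\le\tau\}=\max_{a\in[0,1]^N}\Big\{\langle u,a\rangle-\frac{\tau\|a\|_*}{\sqrt D}\Big\}.$$
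To see the equality, drop the box constraint on $q$ and replace the gap by $\sum_k(u_k-q_k)_+=\max_{a\in[0,1]^N}\langle a,u-q\rangle$. This does not change the minimum. Then exchange the minimum and maximum.

By the definition of $\mathcal B$, we have $\min\{U_0,W(U_0)\}\ge\tau$. Let $a$ attain the maximum, and put $U=\langle u,a\rangle\ge U_0$. Since $W$ is nondecreasing,
$$U\ge\tau,\qquad W(U)\ge\tau,\qquad \|a\|_*\le\sqrt D\,U/\tau.\tag{11}$$

Set $\rho_k=sU+(1-s)a_k$ and $b=\tau/(11U)\le1/11$. With probability $1-\rho_k$, a record of client $k$ equals $0$. Otherwise it equals $y/\sqrt D$, where $y\in\{\pm1\}^D$ has independent coordinates with means $b\xi_i$.

The global distribution has the same form with $\rho=U$. Similarity holds because $\rho_k\ge sU$ and $1-\rho_k\ge s(1-U)$.

Given a nonzero record, the coordinates of the score are independent, centered and bounded by $4b/3$. The score of the zero record is zero. We may therefore take $\Gamma=16b^2D/9$ and $\chi_k=4b\rho_k/3$, and we have $\mathbb E\|\psi_k\|^2\le\rho_k\Gamma$. Lemma 5 gives
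$$I(\xi)\le8b^2\Big(D+\sum_k\min\{Dn_k\rho_k,\ \rho_k^2/V_k\}\Big).$$

If $a_k\le sU$, then $\rho_k\le2sU$, and the $k$th summand is at most $8DU^2/\omega_k(U)$ (read as $0$ when $s=0$). Otherwise $\rho_k\le2a_k$, and the summand is at most $4a_k^2/V_k$. By (11),
$$I(\xi)\le8b^2\cdot13DU^2/\tau^2\le D.$$
Lemma 6 applies with $m=D$ and $\beta_0=Ub=\mathcal B/22$.

The largest of the three values of $\beta_0$ is at least $\mathcal E/66$. This proves both lower bounds. ∎

### D. Proof of Theorem 3

Let $a$ be half of a maximizer of (10) at $t=\sqrt D$. Then $\langle u,a\rangle=\mathcal S/2$, $\ a_k\le(1-s)/2$, and $\|a\|_*^2\le D/4$.

Draw $\xi$ uniformly from $\{\pm1\}^D$. A record of client $k$ equals $\pm\xi/\sqrt D$ with probabilities $(1\pm a_k)/2$, and the loss is $-\langle w,x\rangle$. Similarity holds because $\frac{1-(1-s)/2}{1+(1-s)/2}\ge s$.

Message $t$ is Gaussian with mean $-\hat a_t\xi/\sqrt D$ and covariance $\sigma_t^2I$, where $\hat a_t$ is the average sign in its batch. The signs and the sampling randomness are independent of $\xi$. Condition on them, and compare the transcript with one in which every message is pure noise. The chain rule for relative entropy bounds the mutual information by
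$$\mathsf I(\xi;\Pi)\le\frac12\,\mathbb E\sum_t\frac{\hat a_t^2}{\sigma_t^2}.$$

Let $\bar a_k$ be the average sign of client $k$. Given the data and the past, a batch from that client satisfies $\mathbb E\hat a_t^2\le\bar a_k^2+1/B_k$. Also $\mathbb E\bar a_k^2\le a_k^2+1/n_k$. Pinsker's inequality and the independence of the $\xi_i$ now give
$$\mathbb E\big\|\mathbb E[\xi\mid\Pi]\big\|^2\le2\,\mathsf I(\xi;\Pi)\le\sum_k\frac{a_k^2+2/B_k}{V_k}\le\frac D2.$$

The mean of $P$ is $(\mathcal S/2)\,\xi/\sqrt D$. The Bayes excess risk is therefore at least $(\mathcal S/2)(1-2^{-1/2})\ge\mathcal S/7$. ∎

*Application to DP-FedAvg.* On these instances every per-record gradient has norm $1$, so clipping is a known rescaling. Local steps can be replayed from the individual noisy gradients. For subsampling ratio $r$, the noise coefficient in [1] is at least
$$\frac8{n_k^2r^2\log^2\!\big(1+(e^{\epsilon_k}-1)/r\big)}\ge\frac8{n_k^2(e^{\epsilon_k}-1)^2}\ge V_k.$$
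The variance of each step is this coefficient times the client's total number of steps and the squared clipping threshold. After rescaling, $\sum\sigma^{-2}\le1/V_k$, so the bound applies.
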